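# Causal Discovery in Feedback Systems Under Sparse Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse mechanism shift hypothesis says that environments differ in only some of their causal mechanisms. Perry, von Kügelgen and Schölkopf showed that counting changed conditionals then singles out the true DAG within a known Markov equivalence class, given faithfulness and exact tests. Yet many systems contain feedback loops and are measured only at steady state, where one shift can change every conditional. We replace the invariance of conditionals by *balance*, a marginal identity that survives feedback. The *Balance Shift Score* (BSS) counts the environments in which a candidate mechanism is out of balance. We study stationary Markov systems on arbitrary directed graphs of bounded in-degree. Shifts have unknown targets and may be adversarial, up to an arbitrarily small random tilt. We prove that minimizing the BSS recovers the direct causes and the equilibrium response of every variable whose parents are observed. No faithfulness, parametric form or weakness of feedback is assumed. The guarantee is uniform, holds with finite samples, and tolerates small dense shifts. For $d$ variables and bounded memory, which includes DAG models, $O(\log d)$ environments with $O(1)$ samples each achieve any fixed accuracy. For finite alphabets and $k$ parents without self-dependence, $k$ simultaneous shifts are necessary and sufficient, and our number of environments has the optimal order.

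## 1 Introduction

A causal model splits a system into mechanisms that can change separately. The *sparse mechanism shift* (SMS) hypothesis [1] holds that natural distribution shifts leave many of these mechanisms intact. Perry et al. [2] turned it into a method for causal discovery. Their Mechanism Shift Score (MSS) counts the conditionals of a DAG that differ between pairs of environments. With enough randomly shifted environments, the true DAG is its only minimizer in the Markov equivalence class (MEC).

That theorem assumes acyclicity, faithfulness, a known MEC and an oracle for comparing conditionals. Its authors point to several of these limits themselves. Their real data are snapshots of a protein network [3], and they attribute disagreements with the reference graph partly to cycles. They note that sparsity is hard to verify. They also suggest, without proof, that dense shifts may be harmless if only a few are large.

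Feedback is the most basic obstacle. Inside a loop, the conditional law of a variable given its parents need not be its mechanism, and it can change when any other mechanism in the loop changes. The MSS then has nothing sparse to count. We ask whether sparse shifts still determine the causal structure.

**Overview and contributions.** We set up a model that covers both DAGs and feedback (§2) and review related work (§3). An unshifted mechanism always maps the law of its inputs to the law of its output, and we show that this identity rarely holds by accident (§4). Counting its violations gives our score (§5), which we complement with lower bounds (§6).

- For finite alphabets, we prove that a candidate mechanism can be in balance by coincidence in only a bounded number of environments. This holds under arbitrary feedback and hidden variables (Thm. 4.4).
- We deduce that the BSS identifies the causal graph, including edges inside loops, and the equilibrium responses. This holds for every base system in our class, not only generic ones (Thm. 5.1).
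- Our main result is a uniform finite-sample guarantee for nonparametric mechanisms. It needs no faithfulness margin, MEC or conditional test, and it allows all mechanisms to drift slightly (Thm. 5.3).
- We prove that shifts can be too sparse. With $k$ parents, no method succeeds on all systems with fewer than $k$ simultaneous shifts. At shift probability $\rho$, every method needs order $\log d/(\rho^k(1-\rho))$ environments (Thm. 6.1).

## 2 Problem setting and notation

**Causal terminology.** There are $N$ variables, of which $X_1,\dots,X_d$ are observed. Each takes values in $\mathcal X$, which is either $[0,1]$ or the finite alphabet $\{0,\frac1{q-1},\dots,1\}$. Let $\mu$ be the uniform law on $\mathcal X$. For a signed measure $\sigma$, write $\|\sigma\|_{\rm TV}=\sup_A|\sigma(A)|$ and, on $\mathcal X$, $\|\sigma\|=\sup_y|\sigma([0,y])|$.

Fix $\delta\in(0,1)$. A *mechanism* is a conditional $\mu$-density $M(y\mid x)$, for $y\in\mathcal X$ and $x\in\mathcal X^N$, with values in $[\delta,1/\delta]$. We write $M(A\mid x)$ for the probability of a set $A$.

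**Definition 2.1 (Causal Markov system).** Each variable $j$ has a mechanism $M_j$ and is either *slow* or *fast*. One time step $x\mapsto x'$ draws the variables in a fixed order, slow ones first.

- A slow variable is drawn from $M_j(\cdot\mid x)$. It may depend on any part of the previous state, including its own value (*self-dependence*).
- A fast variable is drawn from $M_j(\cdot\mid x')$, where $M_j$ depends only on coordinates already drawn in this step.

The *parents* $\mathrm{PA}_j$ are the coordinates other than $j$ on which $M_j$ depends. A *snapshot* is the observed part of one draw from the stationary law.

The stationary law is unique (Appx. A.1). If all variables are fast, it is the causal graphical model of [2]. If all are slow, the system is a dynamic Bayesian network on an arbitrary directed graph. The learner knows neither the types nor the order.

**Definition 2.2 (Equilibrium response and causal graph).** Let $K$ be a mechanism for $j$. Holding $x_{-j}$ fixed turns $K$ into a Markov kernel on $\mathcal X$. Its invariant law $\kappa_K(\cdot\mid x_{-j})$ is the *equilibrium response* of $K$. Put $\kappa_j=\kappa_{M_j}$. The *strength* of $i\to j$ is the supremum of $\|\kappa_j(\cdot\mid z)-\kappa_j(\cdot\mid z')\|$ over $z,z'$ that differ only at $i$. The causal graph $G^*$ consists of the edges of positive strength.

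Thus $\kappa_j$ is the stationary law of $X_j$ under $\mathrm{do}(X_{-j}=x_{-j})$, and $G^*$ is the usual graph of direct causes. Without self-dependence, $\kappa_j=M_j$.

Fix $k\ge1$ and $L>0$. The *candidates* $\mathcal K_j$ are the mechanisms $K$ that are $L$-Lipschitz in $(y,x)$ for the maximum norm and depend on $x$ only through $x_j$ and $x_{S_K}$, for some $S_K\subseteq[d]\setminus\{j\}$ with $|S_K|\le k$. An observed variable $j$ is *accessible* if $M_j\in\mathcal K_j$. The other variables may have hidden parents, unbounded in-degree and discontinuous mechanisms.

**Multi-environment data.** There are $n$ environments. Environment $e$ has an unknown target set $I^e\subseteq[N]$ and unknown mechanisms $\tilde M^e_1,\dots,\tilde M^e_N$ that respect Defn. 2.1. These may all be chosen adversarially. Each targeted mechanism is then perturbed at random.

**Assumption 2.3 (Smoothed shifts).** In environment $e$, a variable $i\notin I^e$ uses $M_i^e=\tilde M_i^e$. A variable $i\in I^e$ uses
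$$M^e_i(y\mid x)\ \propto\ \tilde M^e_i(y\mid x)\,\exp\big(\lambda^e_{i1}y+\lambda^e_{i2}y^2\big).$$
Given all targets and all $\tilde M^e_i$, the *tilts* $\lambda_i^e\in\mathbb R^2$ are independent and have densities. They are *$B$-smooth* if they lie in $[-1,1]^2$ and their densities are at most $B/4$.

This assumption is in force throughout. It asks for two random numbers per shifted mechanism, for example uniform on $[-\sigma,\sigma]^2$ for any small $\sigma>0$. The base system is not randomized.

We write $P^e$ for the stationary law in environment $e$, and $P^e_\lambda$ for the law it would have with tilts $\lambda$. The data are $m$ independent snapshots from each $P^e$, with empirical law $\hat P^e$. No trajectories are observed.

**Sparse mechanism shifts.** We allow the untargeted mechanisms to drift.

**Assumption 2.4 (Shared mechanisms up to $\eta$).** If $j$ is accessible and $j\notin I^e$, then $\|M_j^e(\cdot\mid x)-M_j(\cdot\mid x)\|_{\rm TV}\le\eta$ for all $x$.

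Exact sharing, as in [2], is the case $\eta=0$. We also need each mechanism to be spared sometimes while others shift.

**Definition 2.5 (Covering).** The targets are *$(s,c)$-covering* if, for every $j\in[d]$ and every $T\subseteq[d]\setminus\{j\}$ with $|T|\le s$, at least $c$ environments satisfy $T\subseteq I^e$ and $j\notin I^e$.

Independent random targets, the probabilistic form of SMS behind [2], are covering.

**Lemma 2.6.** Suppose each $i\in[d]$ lies in each $I^e$ independently, with probability in $[\rho^{\rm lb},\rho^{\rm ub}]\subset(0,1)$. Put $p_s=(\rho^{\rm lb})^s(1-\rho^{\rm ub})$. Then the targets are $(s,np_s/2)$-covering with probability at least $1-d^{s+1}e^{-np_s/8}$.

*Proof.* Apply the Chernoff bound to each of the at most $d^{s+1}$ pairs $(j,T)$. ∎

Our finite-sample constants depend on how long the system remembers a local disturbance.

**Definition 2.7 (Memory).** Fix an environment, any real tilts, a state, and the outcomes of one step up to the draw of a variable $i$. Set $X_i=y$, finish the step, and let $\nu_t^y$ be the law of the state after $t$ further steps. The *memory* is the supremum of $\sum_{t\ge0}\|\nu_t^y-\nu_t^{y'}\|_{\rm TV}$ over all these choices and all $y,y'$.

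**Lemma 2.8.**

1. The memory always lies in $[1,\delta^{-2N}]$.
2. It equals $1$ if all variables are fast.
3. Suppose all variables are slow, and changing $x_i$ alters $\log\tilde M^e_l$ by at most $b_{il}$. If $2\sum_l b_{il}\le c<1$ for all $i$, the memory is at most $1/(1-c)$.

Below, $\chi$ is any upper bound on the memory. Complete proofs are in Appx. A.

## 3 Related work on causal discovery with shifts and feedback

For DAGs, shifts with unknown targets are usually exploited by testing the invariance of conditionals under a faithfulness assumption [2, 4, 5]. Joint causal inference [6] extends such reasoning to cycles. The recent SCOUT method [7] handles nonlinear cyclic structural equations with unknown soft interventions. Its guarantee assumes faithfulness and recovers the graph up to interventional Markov equivalence. backShift [8] identifies the cyclic graph itself, even under hidden confounding, but for linear equations and additive shifts.

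We read a cyclic model as the stationary law of a Markov process, following [9, 10, 11]. Identifiability in this reading has mostly been studied for diffusions. Zweig et al. [12] use known constant shifts of the drift, for linear drifts or for a two-layer network with small noise. Salehkaleybar [13] treats linear dynamics. Schwank and Drton recover a nonparametric drift from one stationary law when the graph is known and acyclic [14], or when it has no 2-cycles and the density satisfies a convexity condition [15]. We work in discrete time, with an unknown graph and with unknown nonparametric replacements of unknown mechanisms.

With observational data, faithfulness alone does not give uniform consistency [16], and its quantitative version is restrictive [17]. Mazaheri et al. [18] relax faithfulness by using interventions chosen by the learner. To our knowledge, no earlier result gives uniform nonparametric recovery of a cyclic graph from snapshots under shifts with unknown targets.

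Several of our ingredients are borrowed. The idea of counting shifts is from [2], and it resembles majority rules for invalid instruments [19]. Stationary flux balance has been used to infer reaction rates in partly observed networks [20]. Asm. 2.3 follows smoothed analysis [21], and Defn. 2.5 describes a generalized cover-free family [22]. Lemma 4.3 builds on Schweitzer's perturbation formula [23]. Lemma 2.8(3) is Dobrushin's contraction argument, and Lemma A.1 is a standard harmonic-measure estimate.

## 4 Leveraging sparse shifts under feedback

**Bivariate case.** Let $X_1,X_2$ be binary and slow, with
$$M_1(\{1\}\mid x)=a_1+b_1x_2,\qquad M_2(\{1\}\mid x)=a_2+b_2x_1,\qquad b_1b_2\ne0.$$
Suppose shifts keep these parent sets and $\eta=0$. Write $\pi_j^e=P^e(X_j=1)$.

**Proposition 4.1 (A loop invisible to conditionals).** In every environment, $X_1$ and $X_2$ are independent. Nevertheless, $\pi_1^e=a_1+b_1\pi_2^e$ if $1\notin I^e$, and $\pi_2^e=a_2+b_2\pi_1^e$ if $2\notin I^e$.

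*Proof.* One step maps product laws to product laws, so the limiting law is a product. The identities follow by taking expectations over one stationary step. ∎

Here the MEC contains only the empty graph. A single shift that moves one marginal also moves the other, so the MSS sees dense shifts and no edges. However, environments that spare a mechanism lie on that mechanism's line, much as shifts in supply trace out a demand curve [24]. Since $|b_1|,|b_2|<1$, the two lines cannot be interchanged.

**Multivariate case.** Define the *imbalance* of a mechanism $K$ for variable $j$ under a law $P$ by
$$r_j(K,P)=\sup_y\Big|\,\mathbb E_P\big[K([0,y]\mid X)\big]-P(X_j\le y)\Big|.$$
We say that $K$ *balances* $e$ if $r_j(K,P^e)=0$.

**Lemma 4.2 (Balance).** For all tilts $\lambda$, the mechanism that $j$ actually uses has zero imbalance under $P^e_\lambda$. In particular, under Asm. 2.4, $r_j(M_j,P_\lambda^e)\le\eta$ whenever $j$ is accessible and $j\notin I^e$.

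*Proof.* Let $X\mapsto X'$ be a stationary step. The law of $X_j'$ is $\mathbb E\,M_j^e(\cdot\mid X)$ if $j$ is slow and $\mathbb E\,M_j^e(\cdot\mid X')$ if $j$ is fast. Both $X$ and $X'$ have law $P^e_\lambda$. ∎

The difficulty is the converse, because a wrong candidate has many degrees of freedom with which to fit marginals. We control it through the dependence of the steady state on the tilts.

**Lemma 4.3 (Analytic response).** Let $\emptyset\ne T\subseteq I^e$, fix the tilts outside $T$, and let $w:\mathcal X^N\to[-1,1]$ be measurable. Then $\lambda_T\mapsto\mathbb E_{P^e_\lambda}w$ extends to a holomorphic function, bounded by $2$, on
$$\Big\{\zeta\in\mathbb C^{2|T|}:\ \|\operatorname{Im}\zeta\|_\infty<\tfrac1{100|T|\chi}\Big\}.$$

The width of this tube does not depend on $N$ except through $\chi$. An identity that holds with positive probability under small tilts must therefore hold under all tilts. Extreme tilts pin variables to chosen values, so the identity also holds under hard interventions that were never performed.

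**Theorem 4.4 (Balance is rarely a coincidence).** Let $|\mathcal X|=q$. Almost surely, the following holds simultaneously for all $j\in[d]$ and $K\in\mathcal K_j$. With fewer than $q^{k+1}$ exceptions, every environment $e$ that $K$ balances satisfies $j\notin I^e$ and
$$P^e\big(X_j\in\cdot\mid \mathrm{do}(X_T=z)\big)=\kappa_K(\cdot\mid z_{S_K})\qquad\text{whenever }S_K\subseteq T\subseteq I^e,\ z\in\mathcal X^T.\tag{4.1}$$

*Proof sketch.* If $K$ would balance $e$ under all tilts, extreme tilts give both claims. The remaining balanced environments have linearly independent marginals on $S_K\cup\{j\}$, all lying in a proper subspace. ∎

This theorem needs neither Asm. 2.4, nor covering, nor accessibility. It also shows that SMS is falsifiable from exact laws under Asm. 2.3. If $j$ is targeted everywhere, no candidate balances $q^{k+1}$ environments.

## 5 Causal discovery via the Balance Shift Score (BSS)

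**The BSS estimand.** For $K\in\mathcal K_j$, define
$$\mathrm{BSS}_j(K)=\sum_{e=1}^n\mathbb 1\big[r_j(K,P^e)>0\big].$$
There is no acyclicity constraint, so each variable is treated separately.

**Theorem 5.1 (Identifiability).** Let $|\mathcal X|=q$, and let Asm. 2.4 hold with $\eta=0$. Almost surely, the following holds for every accessible $j$.

(a) If the targets are $(2k,q^{k+1})$-covering, every minimizer $K$ of $\mathrm{BSS}_j$ satisfies $\kappa_K=\kappa_j$. In particular, it gives exactly the edges of $G^*$ into $j$.

(b) Suppose $M_j$ has no self-dependence and we minimize over candidates without self-dependence. Then $(k,q^{k+1})$-covering suffices. The unique minimizer is $M_j$, and it fails to balance $e$ exactly when $j\in I^e$.

*Proof sketch.* The true mechanism pays only for environments that target $j$. Up to coincidences, a wrong candidate pays for these and also for environments that spare $j$ but target both parent sets. In (b), a maximum principle shows that targeting a suitable one of the two parent sets is enough. ∎

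The requirements do not involve $\delta$, $L$, $\chi$, the size of the tilts or the number of hidden variables. If all variables are accessible, known to be slow and free of self-dependence, part (b) recovers the entire transition kernel from snapshots.

**Corollary 5.2.** With the random targets of Lemma 2.6, the conclusions of Thm. 5.1 hold with probability at least $1-\alpha$ once
$$n\ \ge\ p_s^{-1}\max\big\{2q^{k+1},\ 8\log(d^{s+1}/\alpha)\big\},$$
where $s=2k$ for (a) and $s=k$ for (b).

*Proof.* Combine Lemma 2.6 and Thm. 5.1. ∎

**The BSS estimator.** An imbalance involves only unconditional expectations. For a tolerance $\tau>0$, we therefore use
$$\widehat{\mathrm{BSS}}_j(K)=\sum_{e=1}^n\mathbb 1\big[r_j(K,\hat P^e)>\tau\big].$$
Let $\hat K_j$ be any minimizer over $\mathcal K_j$, or over a fixed subset of $\mathcal K_j$ that is a $\tau/4$-net in the supremum norm. Let $C_\tau$ be the largest size of a $\tau/2$-separated set of $L$-Lipschitz functions $\mathcal X^{k+2}\to[0,1/\delta]$. It is finite by the Arzelà–Ascoli theorem and does not depend on $d$.

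**Theorem 5.3 (Uniform recovery from finite samples).** Let $\mathcal X$ be finite or $[0,1]$, and let $\varepsilon,\beta,\alpha\in(0,1)$. There is an explicit $\tau_0>0$, depending only on $(\mathcal X,k,\delta,L,B,\chi,\beta,\varepsilon)$, such that the following holds for every $\tau\le\tau_0$. Suppose that

- the tilts are $B$-smooth and the memory is at most $\chi$;
- the targets are $(2k,\beta n)$-covering, and Asm. 2.4 holds with $\eta\le\tau/4$;
- $n\ge18\beta^{-2}\log(2C_\tau d^{k+1}/\alpha)$ and $m\ge1000(\beta\tau)^{-2}$.

Then, with probability at least $1-\alpha$,
$$\sup_z\big\|\kappa_{\hat K_j}(\cdot\mid z)-\kappa_j(\cdot\mid z)\big\|\le\varepsilon\qquad\text{for every accessible }j.$$
If $\mathcal X$ is finite and neither the accessible mechanisms nor the candidates have self-dependence, one can take $\tau_0=c\,\varepsilon$ with $c>0$ independent of $\varepsilon$.

*Proof sketch.* A wrong candidate has a definite imbalance at some large tilt of bounded size. Lemma 4.3 and a harmonic-measure estimate transfer part of this imbalance to most small tilts. Hoeffding's inequality and a finite net then separate the scores. ∎

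To estimate the graph, report $i\to j$ when its strength under $\kappa_{\hat K_j}$ exceeds $2\varepsilon$. On the event of the theorem, no false edge into an accessible variable is reported, and every such edge of strength above $4\varepsilon$ is found. Weak edges and cancelling paths do not affect the recovery of strong edges.

For random targets, Lemma 2.6 gives $\beta=p_{2k}/2$. With the other parameters fixed, $n=O(\log d)$ and $m=O(1)$ then suffice. By Lemma 2.8, the theorem applies at every feedback strength, and its constants are free of the dimension for DAGs and for contractive feedback. The allowance $\eta>0$ proves, for the BSS, the suggestion in [2] that small dense shifts are harmless.

**Computational complexity.** With the parameters fixed, $\mathcal K_j$ has a $\tau/4$-net of size $O(d^k)$. The whole graph thus costs $O(nd^{k+1})$ evaluations of an empirical imbalance. No MEC is estimated or enumerated.

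## 6 Limits of structure learning from snapshots

In the setting of [2], shifts of one mechanism at a time suffice. For snapshots of a dynamical system, covering is a requirement of the problem itself.

**Theorem 6.1 (Lower bounds).** Let $\delta\le1/2$, $L\ge k+1$, $d\ge k+1$ and $\eta=0$. Consider systems whose variables are all slow, accessible and free of self-dependence. Give the learner the exact laws $P^e$, the targets and the tilts.

(a) If the targets are not $(k,1)$-covering, there are two such systems with different graphs that, for suitable shifts, have the same law in every environment. This applies whenever $|I^e|<k$ for all $e$.

(b) Suppose each variable is targeted independently with probability $\rho\in(0,1)$, and
$$n\le\frac{\log\lfloor d/(k+1)\rfloor}{2\rho^k(1-\rho)}.$$
Then every estimator returns a wrong graph with probability above $0.3$ for some such system and shifts.

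*Proof sketch.* Let a child depend on a product of centered functions of $k$ independent parents. Snapshots reveal this dependence only if all $k$ parents shift and the child does not. ∎

Targeting every $k$-subset $q^{k+1}$ times is $(k,q^{k+1})$-covering. So in the setting of Thm. 5.1(b), $k$ is exactly the number of simultaneous shifts required. For fixed $k$ and $q$, Cor. 5.2 and Thm. 6.1(b) show that the optimal number of random environments is $\Theta\big(\log d/(\rho^k(1-\rho))\big)$, with constants independent of $\rho$.

## 7 Discussion

**The BSS and prior methods.** The principle of [2], to prefer the model that needs the fewest shifts, remains valid under feedback once shifts are counted through balance. Slight randomness in the shifts takes over the role of faithfulness. Our theorems do not contain those of [2], which allow unbounded in-degree and general densities when the MEC and an oracle are given.

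**Limitations.** We assume bounded densities, and no variable may mix lagged and instantaneous parents. Cyclic structural equations with frozen noise, as in [7, 8], are a different model and are not covered. For a variable with a hidden parent, we have only Thm. 4.4. Under self-dependence we recover the equilibrium response, but not the speed at which it is reached. For continuous variables, our $\tau_0$ is doubly exponentially small in a polynomial of $\chi$ and $1/\varepsilon$. Thm. 5.3 therefore establishes uniformity and the scaling in $d$, not practical sample sizes. We report no experiments.

**Outlook and conclusion.** Static data under unknown sparse shifts determine causal structure inside feedback loops, and counting violations of one marginal identity finds it. It remains open whether $k$ simultaneous shifts suffice under self-dependence, and what the best dependence on $\chi$ and $\varepsilon$ is.

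## Appendix A: Full proofs

Except in A.6, the targets and the $\tilde M_i^e$ are fixed, and probabilities refer to the tilts and the samples.

### A.1 Preliminaries and proof of Lemma 2.8

Let $g_\lambda$ be the $\mu$-density proportional to $e^{\lambda_1y+\lambda_2y^2}$. Since $\delta\le\tilde M_i^e\le1/\delta$, a mechanism with tilt $\lambda$ satisfies
$$\delta^2g_\lambda(y)\le M_i^e(y\mid x)\le\delta^{-2}g_\lambda(y).\tag{A.1}$$
An untargeted mechanism is the case $\lambda=0$. Hence the one-step kernel $Q(x,\cdot)$ dominates $\delta^{2N}$ times a product law that does not depend on $x$. By Doeblin's argument, $Q$ contracts total variation by the factor $1-\delta^{2N}$ and has a unique stationary law.

*Proof of Lemma 2.8.* For $y\ne y'$ the term $t=0$ equals $1$, so the contraction gives (1). If all variables are fast, a step ignores the previous state, which gives (2).

For (3), changing $x_i$ alters the tilted density of $l$ by a factor of at least $e^{-2b_{il}}$. It therefore alters its law by at most $2b_{il}$ in total variation. Couple the two runs so that they differ in one coordinate at time $0$, and then couple each draw optimally. The expected number of disagreements at time $t$ is at most $c^t$. ∎

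**Clamping.** To *clamp* $i\in I^e$ at $z\in\mathcal X$ with strength $u$ means to give it the tilt $(2uz,-u)$. Then $g_\lambda(y)\propto e^{-u(y-z)^2}$. By Lemma 4.2 and (A.1), whatever the other tilts are,
$$\mathbb E|X_i-z|\le\omega(u):=\delta^{-2}\sup_{z\in\mathcal X}\frac{\int|y-z|e^{-u(y-z)^2}d\mu(y)}{\int e^{-u(y-z)^2}d\mu(y)}.\tag{A.2}$$
As $u\to\infty$, $\omega(u)$ is $O(u^{-1/2})$ on $[0,1]$ and exponentially small on a finite alphabet.

### A.2 Proof of Lemma 4.3

Put $h=1/(100|T|\chi)$. Fix real tilts $\lambda$, with one-step kernel $Q$ and stationary law $P$. Kernels act on bounded complex measurable functions with the supremum norm, and $Pf$ denotes $\mathbb E_Pf$. The operator
$$Zf=\sum_{t\ge0}(Q^tf-Pf)$$
is bounded by A.1, and $(\mathrm{Id}-Q)Zf=f-Pf$.

Let $\zeta\in\mathbb C^{2|T|}$ satisfy $\|\zeta\|_\infty<h$. Adding $\zeta$ to the tilts multiplies the density of each $i\in T$ by
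$$1+v_i=\frac{e^{\zeta_{i1}y+\zeta_{i2}y^2}}{\int e^{\zeta_{i1}y'+\zeta_{i2}y'^2}M_i^e(y'\mid\cdot)\,d\mu(y')}.$$
The numerator and denominator are within $3h$ of $1$, so $|v_i|\le12h$. Moreover, $v_i$ has mean zero under $Q$ given the previous state and all earlier draws.

Let $Q_\zeta$ be the resulting complex kernel, and put $\Delta_\zeta=Q_\zeta-Q$. This operator is holomorphic in $\zeta$ in operator norm. Telescoping in the order of the draws gives
$$\Delta_\zeta g(x)=\sum_{i\in T}\mathbb E_Q\Big[\prod_{l\in T,\ l\text{ before }i}(1+v_l)\cdot v_i\,g(X')\ \Big|\ X=x\Big].$$

Take $g=Zf$. In the $i$-th term, condition on the draws before $i$, and let $G(y)$ be the conditional mean of $g(X')$ when also $X_i'=y$. By Defn. 2.7,
$$|G(y)-G(y')|\le\sum_{t\ge0}|\nu_t^yf-\nu_t^{y'}f|\le2\chi\|f\|_\infty.$$
Since $v_i$ has conditional mean zero, the conditional mean of $v_iG(X_i')$ has modulus at most $24h\chi\|f\|_\infty$. Therefore
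$$\|\Delta_\zeta Z\|_{\rm op}\le|T|(1+12h)^{|T|}\,24h\chi\le0.24\,e^{0.12}<\tfrac12.$$
It follows that $\zeta\mapsto P(\mathrm{Id}-\Delta_\zeta Z)^{-1}w$ is holomorphic and bounded by $2$.

For real $\zeta$, the stationary law $P_\zeta$ of $Q_\zeta$ satisfies $P_\zeta(\mathrm{Id}-Q)=P_\zeta\Delta_\zeta$. Applying both sides to $Zf$ gives $P_\zeta(\mathrm{Id}-\Delta_\zeta Z)=P$. So our function equals $P_\zeta w$ at real points.

We have obtained an extension to the polydisc of radius $h$ around every real point. If two such polydiscs meet, their intersection is convex and contains a nonempty open set of real points. The extensions therefore agree there, and they glue to a function on the tube. ∎

### A.3 Proof of Theorem 4.4

Call $K$ *persistent* in $e$ if $r_j(K,P^e_\lambda)=0$ for all real $\lambda$.

**Step 1: persistence gives both conclusions.** Let $T\subseteq I^e$ and $z\in\mathcal X^T$. Clamp $T$ at $z$, keep the other tilts at their realized values, and let $u\to\infty$. The transition matrix converges to that of the system under $\mathrm{do}(X_T=z)$.

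In that system, every state leads in one step, with positive probability, to each state with $x_T=z$. It therefore has a unique stationary law $P^{e,z}$, whose support is $\{x:x_T=z\}$. Every limit point of the clamped stationary laws is stationary for the limiting matrix, so these laws converge to $P^{e,z}$. Hence
$$K\text{ persistent in }e\quad\Longrightarrow\quad r_j(K,P^{e,z})=0.\tag{A.3}$$

If $j\in I^e$, take $T=\{j\}$. Then $X_j$ is constant under $P^{e,z}$, while $\mathbb E\,K(\cdot\mid X)$ has full support. So $K$ is not persistent in $e$.

If $K$ is persistent and $S_K\subseteq T$, then (A.3) says that the law of $X_j$ is invariant for $K$ with its parents fixed at $z_{S_K}$. This is (4.1).

**Step 2: general position.** Fix $j$ and $S\subseteq[d]\setminus\{j\}$ with $|S|\le k$. Let $a_e(\lambda)$ be the marginal of $P^e_\lambda$ on $S\cup\{j\}$, viewed as a vector in $\mathbb R^D$ with $D\le q^{k+1}$. Put $a_e=a_e(\lambda^e)$ and $A_e=\operatorname{span}\{a_e(\lambda):\lambda\text{ real}\}$. We claim that almost surely, for every set $J$ of environments and every $e\notin J$,
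$$a_e\in\operatorname{span}\{a_f:f\in J\}\quad\Longrightarrow\quad A_e\subseteq\operatorname{span}\{a_f:f\in J\}.\tag{A.4}$$

This is trivial if $I^e=\emptyset$. Otherwise, condition on the tilts in $J$. If the inclusion fails, some linear functional $\ell$ vanishes on the span but not on $A_e$. By Lemma 4.3, $\lambda\mapsto\ell(a_e(\lambda))$ is a nonzero real-analytic function. Its zero set is Lebesgue-null, so $\ell(a_e)\ne0$ almost surely. There are finitely many choices of $(j,S,J,e)$, which proves the claim. This event does not depend on $K$.

**Step 3: counting.** Take any $K$ with $S_K=S$. Let $W\subseteq\mathbb R^D$ be the span of the functions $K(\{y\}\mid x)-\mathbb 1[x_j=y]$ for $y\in\mathcal X$. Positivity of $K$ gives $W\ne0$. The candidate $K$ balances $e$ if and only if $a_e\in W^\perp$, and it is persistent in $e$ if and only if $A_e\subseteq W^\perp$.

Let $E$ be the set of environments that $K$ balances without being persistent. If some $a_e$ with $e\in E$ were in the span of the others, (A.4) would give $A_e\subseteq W^\perp$, a contradiction. So these vectors are linearly independent, and
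$$|E|\le\dim W^\perp<q^{k+1}.\tag{A.5}$$
Together with Step 1, this proves the theorem. ∎

### A.4 Proof of Theorem 5.1

Let $n_j=\#\{e:j\in I^e\}$. By Lemma 4.2, $M_j$ is persistent whenever $j\notin I^e$, so $\mathrm{BSS}_j(M_j)\le n_j$. By Step 1 of A.3, no candidate is persistent when $j\in I^e$.

It suffices to show that a wrong candidate $K$ also fails to be persistent in at least $q^{k+1}$ environments with $j\notin I^e$. Then (A.5) gives $\mathrm{BSS}_j(K)>n_j$.

(a) Suppose $\kappa_K\ne\kappa_j$, and put $T=S_K\cup\mathrm{PA}_j$. At least $q^{k+1}$ environments have $T\subseteq I^e$ and $j\notin I^e$. If $K$ were persistent in one of them, (4.1) would hold there for both $K$ and $M_j$. This would give $\kappa_K=\kappa_j$.

(b) Write $S=S_K$ and $S'=\mathrm{PA}_j$. Suppose $K$ is persistent in some $e$ with $S\subseteq I^e$ and in some $e'$ with $S'\subseteq I^{e'}$. Neither environment targets $j$, so $M_j$ is persistent in both. We show that $K=M_j$.

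Fix $y\in\mathcal X$ and values for the coordinates in $S\cap S'$. Let $\phi$ be $K(\{y\}\mid\cdot)$ as a function of $x_{S\setminus S'}$. Let $\phi'$ be $M_j(\{y\}\mid\cdot)$ as a function of $x_{S'\setminus S}$.

Apply (A.3) in $e$, with $T=S$, to both mechanisms. It gives $K(\{y\}\mid z)=\mathbb E_{P^{e,z}}M_j(\{y\}\mid X)$. By the support property of $P^{e,z}$, every value of $\phi$ is an average of all values of $\phi'$ with strictly positive weights. Using $e'$ and $T=S'$, every value of $\phi'$ is likewise an average of values of $\phi$.

If $\phi'$ were nonconstant, we would have $\max\phi<\max\phi'\le\max\phi$. So $\phi'$ is constant, and $\phi$ equals the same constant. Since the fixed values were arbitrary, $K=M_j$.

Thus a candidate $K\ne M_j$ fails to be persistent either in all environments that target $S$, or in all environments that target $S'$. In both cases, covering provides $q^{k+1}$ such environments that spare $j$.

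Finally, if $j\in I^e$, then $M_j$ is not persistent in $e$. By Lemma 4.3, it almost surely does not balance $e$. ∎

### A.5 Proof of Theorem 5.3

Put $h=1/(200k\chi)$ and $\Lambda(R)=(Be^{26R/h})^{2k}$. Note that $B\ge1$.

**Lemma A.1 (From one large tilt to most small ones).** Let $T\subseteq I^e$ with $|T|\le2k$, fix the tilts outside $T$, and let $|w|\le1$. Suppose $|\mathbb E_{P^e_\lambda}w|\ge a>0$ at some $\lambda_T^*\in[-R,R]^{2|T|}$, where $R\ge1$. Then for $B$-smooth tilts on $T$ and $0<\tau<1$,
$$\Pr\big[\,|\mathbb E_{P^e}w|\le2\tau\,\big]\le\Lambda(R)\,\frac{\log(2/a)}{\log(1/\tau)}.$$

*Proof.* First let $F$ be holomorphic on the strip $|\operatorname{Im}\zeta|<h$ in $\mathbb C$, with $|F|\le1$. Put $U=-\log|F|\ge0$. We claim that for every $x_0\in[-R,R]$,
$$\tfrac12\int_{-1}^1U(x)\,dx\le e^{13R/h}\,U(x_0).\tag{A.6}$$

We may assume $F(x_0)\ne0$, so that $U$ is superharmonic. Its mean over the circle $|\zeta-x_0|=h/2$ is at most $U(x_0)$. One third of this circle has imaginary part in $[h/4,h/2]$. That arc therefore contains a point $\zeta_0$ with $U(\zeta_0)\le3U(x_0)$.

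Apply the Poisson inequality for the bounded holomorphic function $F$ on the strip $0\le\operatorname{Im}\zeta\le b$, where $b=3h/4$. Dropping the nonnegative contribution of the upper boundary gives
$$U(\zeta_0)\ge\int_{\mathbb R}\frac{\sin\theta}{2b\,\big(\cosh(\pi(x-\operatorname{Re}\zeta_0)/b)-\cos\theta\big)}\,U(x)\,dx,$$
where $\theta=\pi\operatorname{Im}\zeta_0/b\in[\pi/3,2\pi/3]$. For $|x|\le1$ we have $|x-\operatorname{Re}\zeta_0|\le2.5R$, so the kernel is at least $\frac12e^{-11R/h}$. Since $3\le e^{2R/h}$, this proves (A.6).

Now let $F$ be half of the extension in Lemma 4.3, or half of the constant $\mathbb E_{P^e}w$ if $T=\emptyset$. Applying (A.6) to one coordinate at a time shows that the average of $U=-\log|F|$ over $[-1,1]^{2|T|}$ is at most $e^{26R|T|/h}\log(2/a)$. The joint density of the tilts is at most $B^{|T|}$ times the uniform density. Hence $\mathbb E\,U\le\Lambda(R)\log(2/a)$, and Markov's inequality finishes the proof. ∎

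We now fix the constants. Put
$$\Gamma=1+L/\delta,\qquad a=\frac{\min\{\delta,\varepsilon\}}{9\Gamma},\qquad\gamma=\beta/6.$$
Choose $u\ge1$ with $\omega(u)\le a/(4k(L+1))$, and set
$$\tau_0=(a/2)^{\Lambda(2u)/\gamma}.$$
In particular, $\eta\le\tau\le a$.

Let $j$ be accessible. Call $K\in\mathcal K_j$ *bad* if $\sup_z\|\kappa_K(\cdot\mid z)-\kappa_j(\cdot\mid z)\|>\varepsilon$. An environment $e$ *exposes* a bad $K$ if either

- (i) $j\in I^e$, or
- (ii) $j\notin I^e$ and $S_K\cup\mathrm{PA}_j\subseteq I^e$.

**Lemma A.2.** If $e$ exposes a bad $K$, then $\Pr[r_j(K,P^e)\le2\tau]\le\gamma$.

*Proof.* Put $T=\{j\}$ in case (i) and $T=S_K\cup\mathrm{PA}_j$ in case (ii). Condition on the tilts outside $T$. We first show that clamping $T$ at a suitable point with strength $u$ gives a stationary law $P$ with $r_j(K,P)>a$.

*Case (i).* Clamp $j$ at $0$. By (A.2), $P(X_j\le\frac12)\ge1-2\omega(u)$. Since $\mu((\frac12,1])\ge\frac13$, we have $K([0,\frac12]\mid x)\le1-\delta/3$. Hence $r_j(K,P)\ge\delta/3-2\omega(u)>a$.

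*Case (ii).* Choose $z\in\mathcal X^T$ with $\|\kappa_K(\cdot\mid z)-\kappa_j(\cdot\mid z)\|>\varepsilon$, and clamp $T$ at $z$. Let $\nu$ be the law of $X_j$ under $P$. For $A\in\{K,M_j\}$, let $A_z$ be the kernel on $\mathcal X$ obtained by fixing $x_T=z$, and put $\sigma=\nu A_z-\nu$. The Lipschitz property and (A.2) give
$$\|\sigma\|\le r_j(A,P)+2kL\,\omega(u).$$

The measure $\sigma$ has total mass zero. Integration by parts therefore gives $|\int\varphi\,d\sigma|\le L\|\sigma\|$ for every $L$-Lipschitz $\varphi$, extended linearly between grid points if $\mathcal X$ is finite. So $\sigma A_z$ has density bounded by $L\|\sigma\|$, and $\|\sigma A_z\|_{\rm TV}\le L\|\sigma\|$. Each further application of $A_z$ contracts total variation by $1-\delta$. Since $\kappa_A(\cdot\mid z)-\nu=\sum_{t\ge0}\sigma A_z^t$, we obtain
$$\|\kappa_A(\cdot\mid z)-\nu\|\le\Gamma\|\sigma\|.$$
Add these bounds for the two choices of $A$ and use Lemma 4.2:
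$$\varepsilon<\Gamma\big(r_j(K,P)+\eta+4kL\,\omega(u)\big)\le\Gamma\big(r_j(K,P)+2a\big).$$
As $\varepsilon\ge9\Gamma a$, this gives $r_j(K,P)>a$.

In both cases there is a $y$ such that $w(x)=K([0,y]\mid x)-\mathbb 1[x_j\le y]$ satisfies $|\mathbb E_Pw|\ge a$. The clamping tilts lie in $[-2u,2u]^{2|T|}$, and $r_j(K,P^e)\ge|\mathbb E_{P^e}w|$. Lemma A.1 and the choice of $\tau_0$ bound the conditional probability by $\gamma$. Averaging over the other tilts proves the lemma. ∎

**Sampling error.** Fix $K$ and the tilts. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, an empirical distribution function of $m$ samples has supremum error above $t$ with probability at most $2e^{-2mt^2}$. Its expected supremum error is thus at most $\sqrt{\pi/(2m)}$.

The same bound on the expectation holds for the sample mean of $K([0,y]\mid X)$. To see this, draw $Y\sim K(\cdot\mid X)$ for each sample and apply Jensen's inequality to the empirical distribution function of the $Y$'s. Markov's inequality and the assumption on $m$ now give
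$$\Pr\big[\,|r_j(K,\hat P^e)-r_j(K,P^e)|>\tau/2\,\big]\le\frac2\tau\sqrt{\frac{2\pi}m}\le\gamma.\tag{A.7}$$

**Comparing scores.** Let $n_j=\#\{e:j\in I^e\}$. The search set contains a fixed $K_0$ within $\tau/4$ of $M_j$. If $j\notin I^e$, then $r_j(K_0,P^e)\le\eta+\tau/4\le\tau/2$. By (A.7),
$$\mathbb E\,\widehat{\mathrm{BSS}}_j(K_0)\le n_j+\gamma n.$$

There are at most $d^k$ possible parent sets. For each, choose a maximal $\tau/2$-separated set of bad candidates with that parent set. The union $\mathcal N_j$ of these sets has at most $C_\tau d^k$ elements and is a $\tau/2$-net of the bad candidates.

For $K\in\mathcal N_j$, put $V(K)=\#\{e:r_j(K,\hat P^e)>3\tau/2\}$. By covering, at least $n_j+\beta n$ environments expose $K$. Lemma A.2 and (A.7) give
$$\mathbb E\,V(K)\ge n_j+\beta n-2\gamma n=n_j+4\gamma n.$$

Both counts are sums of indicators that are independent across environments. Apply Hoeffding's inequality and a union bound. With probability at least $1-2C_\tau d^{k+1}e^{-2\gamma^2n}\ge1-\alpha$, every accessible $j$ satisfies
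$$\widehat{\mathrm{BSS}}_j(K_0)\le n_j+2\gamma n\qquad\text{and}\qquad V(K)\ge n_j+3\gamma n\quad\text{for all }K\in\mathcal N_j.$$

The imbalance is $1$-Lipschitz in the candidate for the supremum norm. Every bad $K'$ is within $\tau/2$ of some $K\in\mathcal N_j$, so $\widehat{\mathrm{BSS}}_j(K')\ge V(K)>\widehat{\mathrm{BSS}}_j(K_0)$. Hence no bad candidate is a minimizer.

**The linear tolerance.** Let $\mathcal X$ be finite, with no self-dependence. The value of $\tau_0$ entered only through Lemma A.2, so it suffices to prove that lemma for $\tau\le c\varepsilon$. Case (i) can be run with $a=\delta/(9\Gamma)$, which does not involve $\varepsilon$.

In case (ii), choose $y$ such that $w=K([0,y]\mid\cdot)-M_j([0,y]\mid\cdot)$ has $\|w\|_\infty>\varepsilon$. Clamp $T$ at a maximizer $z$ of $|w|$. By (A.2), a strength depending only on $(q,k,\delta)$ gives $P(X_T=z)\ge3/4$, and hence $|\mathbb E_Pw|\ge\|w\|_\infty/2$.

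Apply Lemma A.1 to $w/\|w\|_\infty$. It gives $c_1>0$, independent of $\varepsilon$, such that $|\mathbb E_{P^e}w|>c_1\varepsilon$ with probability at least $1-\gamma$. On that event, $r_j(K,P^e)>c_1\varepsilon-\eta\ge2\tau$ whenever $\tau\le c_1\varepsilon/3$. ∎

### A.6 Proof of Theorem 6.1

Let $\psi(y)=2y-1$, which has mean zero under $\mu$. A *block* consists of a set $T$ of $k$ roots, each with the uniform mechanism $M_i\equiv1$, and a child $j$ with
$$M_j(y\mid x)=1+\frac b2\,\psi(y)\prod_{i\in T}\psi(x_i),\qquad b\in\{0,1\}.$$
This mechanism takes values in $[\frac12,\frac32]$ and is $(k+1)$-Lipschitz. The edges from $T$ to $j$ are present exactly when $b=1$. We use disjoint blocks and give all other variables the uniform mechanism. Every targeted variable gets $\tilde M_i^e\equiv1$, with tilts whose law does not depend on the bits $b$.

Each child depends only on the previous values of its own roots, and all other variables are drawn afresh. So every stationary law is a product. The bit $b$ can affect only the marginal of its child. If the child is targeted, this marginal does not involve $b$. Otherwise its density is
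$$1+\frac b2\,\psi(y)\prod_{i\in T}\mathbb E_{P^e}\psi(X_i),$$
and the product vanishes if any root is untargeted. Thus $P^e$ does not depend on $b$ unless $T\subseteq I^e$ and $j\notin I^e$. Call such an environment a *witness* for the block.

(a) If covering fails for a pair $(j,T)$, it still fails after $T$ is enlarged to size $k$ within $[d]\setminus\{j\}$. The block on this pair has no witness. So $b=0$ and $b=1$ give the same laws.

(b) Use $\ell=\lfloor d/(k+1)\rfloor$ blocks with independent fair bits. Each environment is a witness for each block independently, with probability $p=\rho^k(1-\rho)\le1/4$. A given block has no witness with probability $(1-p)^n\ge e^{-2pn}\ge1/\ell$. Hence some block has no witness with probability at least $1-1/e$.

On that event, the bit of the first such block is independent of everything the learner sees. The error probability, averaged over the bits, is therefore at least $(1-1/e)/2>0.3$. Some choice of bits attains at least this average. ∎
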